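# A Short Proof of Almost Sure Convergence of Ordinal Optimization for Stochastic Discrete Resource Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dai, Cassandras, and Panayiotou proved that an ordinal exchange algorithm for separable, strictly convex resource allocation converges almost surely to the optimum. Their theorem assumes asymptotically unbiased estimates with variance $O(1/t)$, a condition on ties, and sample paths of length at least $k^{1+c}$, $c>0$, at iteration $k$. We give a short, self-contained proof based on one deterministic observation: with $N$ users, an allocation that survives $2N$ consecutive iterations with correct comparisons is optimal. Under the same assumptions, this observation also improves the bound on the probability of a nonoptimal allocation from $O(k^{-1-c}\ln k)$ to $O(k^{-1-c})$. If comparison errors are exponentially unlikely and the sample paths grow linearly, it gives exponential convergence.**

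***Index Terms*—Almost sure convergence, discrete resource allocation, ordinal comparison, simulation optimization.**

## I. Introduction

Cassandras, Dai, and Panayiotou [1] introduced an algorithm that allocates discrete resources by comparing noisy estimates of marginal costs, and proved its convergence in probability. In [2], the same authors obtained almost sure convergence when the estimates have variance $O(1/t)$ and iteration $k$ uses a sample path of length at least $k^{1+c}$. Their proof, the only one we know, rests on five inequalities drawn from the analysis in [1]. It tracks four sequences of error probabilities over a window whose length grows with $k$.

The problem is to divide $r\ge1$ identical resources among $N$ users, where user $i$ incurs the cost $L_i(n)$ when it holds $n$ of them:

$$
(\mathrm{RA})\qquad \min_{\boldsymbol s\in\mathcal S}\ L(\boldsymbol s),\qquad L(\boldsymbol s)=\sum_{i=1}^N L_i(n_i).
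$$

Here $\mathcal S$ is the set of vectors $\boldsymbol s=[n_1,\dots,n_N]$ of nonnegative integers with sum $r$. (A requirement $n_i\ge1$ is handled by setting aside one resource per user.) We write $\mathcal S^*$ for the set of minimizers, which may have several elements. The costs are known only through estimates $\tilde L_i^t(n)$ computed from a sample path of length $t$.

This note proves the main theorem of [2] without using any result of [1] or [2]. The difficulty in that theorem comes from ties: even when every strict comparison is right, resources can pass back and forth at constant cost. We avoid analyzing these moves. We wait instead for a block of $2N$ iterations that contains none of them, and show that such a block, once the cost has settled, certifies optimality. Since the blocks have fixed length, the logarithmic factor in the rate of [2] also disappears.

The ingredients are familiar. Combining summable comparison errors with a recurring favorable event is standard in noisy random search; see Devroye [4], Homem-de-Mello [6], and, for a recent proof with this outline, Zhou and Jiang [8]. There the favorable event is the random draw of a good candidate, a mechanism that the present algorithm lacks. Lemma 2.1 below is the Chebyshev estimate of [2], [3]. Lemma 2.2 is a short form of the optimality of the noise-free algorithm, which is due to [1], and it ends with the classical multiplier argument [5], [7]. Our contribution is the reduction of the stochastic theorem to this one deterministic fact.

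Section II states the algorithm and proves almost sure convergence and the rate. Section III treats exponentially small comparison errors, which arise in regenerative systems.

## II. Convergence of the Exchange Algorithm

Let $\Delta L_i(n)=L_i(n)-L_i(n-1)$ for $1\le n\le r$, with $\Delta L_i(0)=-\infty$ and $\Delta L_i(r+1)=+\infty$. For the current allocation, abbreviate

$$
x_i=\Delta L_i(n_i),\qquad y_i=\Delta L_i(n_i+1).
$$

The estimates $\tilde x_i,\tilde y_i$ are formed from $\tilde L_i^t$ in the same way, with the same infinite boundary values.

The state before iteration $k\ge0$ consists of an allocation $\tilde{\boldsymbol s}_k$ and a nonempty set of users $\tilde{\mathcal C}_k\subseteq\mathcal C_0=\{1,\dots,N\}$. The iteration observes a sample path of length $f(k)>0$ and selects

$$
i^*\in\arg\max_{i\in\tilde{\mathcal C}_k}\tilde x_i,\qquad j^*\in\arg\min_{j\in\tilde{\mathcal C}_k}\tilde x_j,
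$$

with ties broken by any fixed rule. It then performs one of two operations.

- *Exchange:* If $i^*\ne j^*$ and $\tilde x_{i^*}>\tilde y_{j^*}$, one resource passes from $i^*$ to $j^*$, and the set is unchanged.
- *Deletion:* Otherwise the allocation is unchanged and $j^*$ leaves the set. If the set becomes empty, it is reset to $\mathcal C_0$.

This is the recursion (1)–(5) of [2]. Its cases overlap when $i^*=j^*$, and we read that situation as a deletion. As in [2], the process is Markov: given the history, the estimates at iteration $k$ have the law of estimates from a path of length $f(k)$ under the current allocation.

We use the following assumptions, labeled to match [2].

- *A1:* For each $i$, $\Delta L_i(n)$ is strictly increasing in $n$.
- *A2′:* Under each allocation, the estimates satisfy $E[\tilde L_i^t(n)]\to L_i(n)$ and $\operatorname{Var}[\tilde L_i^t(n)]=O(1/t)$ as $t\to\infty$.
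- *A3:* There is a $p_0\in(0,1)$ such that, for every $k$ and every state,
$$
P[\tilde x_{i^*}\le\tilde y_{j^*}\mid x_{i^*}=y_{j^*},\ (\tilde{\boldsymbol s}_k,\tilde{\mathcal C}_k)]\ge p_0
$$
whenever the conditioning event has positive probability.

All three are hypotheses of [2, Theorem 1]. That theorem also assumes that the estimates converge almost surely (its A2), which we do not need.

### A. Properties of Correct Iterations

Call an iteration *correct* if

$$
\tilde a\ge\tilde b\ \Longrightarrow\ a\ge b
\qquad\text{for all } a\in\{x_i,y_i\},\ b\in\{x_j,y_j\},\ i\ne j. \tag{1}
$$

Thus equal true values may be ranked either way. Let $\varepsilon(t)$ be the probability that (1) fails for a path of length $t$, maximized over the allocations. Iteration $k$ is incorrect with probability at most $\varepsilon(f(k))$.

An exchange changes the cost by $y_{j^*}-x_{i^*}$. Call it *neutral* if this change is zero. Two properties follow at once.

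**P1)** A correct iteration does not increase the cost, because an exchange requires $\tilde x_{i^*}>\tilde y_{j^*}$, and (1) then gives $x_{i^*}\ge y_{j^*}$.

**P2)** Given the history, the next $m$ iterations contain no neutral exchange with probability at least $p_0^m$. Indeed, by A3 and the Markov property, each iteration is a neutral exchange with conditional probability at most $1-p_0$.

*Lemma 2.1:* Under A2′, $\varepsilon(t)=O(1/t)$.

*Proof:* Comparisons involving an infinite value are always right. For finite $a<b$, the difference $\tilde b-\tilde a$ is a signed sum of four estimates. Its variance is therefore $O(1/t)$, and its mean exceeds $(b-a)/2$ for large $t$. Chebyshev's inequality gives $P[\tilde a\ge\tilde b]=O(1/t)$. There are finitely many pairs and allocations. ∎

*Lemma 2.2:* Assume A1. If $2N$ consecutive iterations are correct and contain no exchange, then the allocation held during them is optimal.

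*Proof:* Every iteration is a deletion, so the set is reset within the first $N$ iterations, and the $N$ iterations after the reset delete each user once. Let $M=\max_i x_i$, which is finite since $r\ge1$. By (1), $i^*$ and $j^*$ maximize and minimize the true values $x_i$ over the current set. Hence the users leave in nondecreasing order of $x_i$, and $x_{i^*}=M$ in each of these $N$ iterations.

Consider the iteration that deletes user $j$. If $j=i^*$, then $y_j>x_j=M$ by A1. Otherwise $\tilde y_j\ge\tilde x_{i^*}$, so $y_j\ge M$ by (1). Therefore

$$
\Delta L_j(n_j)\le M\le\Delta L_j(n_j+1)\qquad\text{for all } j.
$$

By A1, $n_j$ minimizes $L_j(n)-Mn$ over $0\le n\le r$. Summing over $j$ shows that the allocation minimizes $L(\boldsymbol s)-Mr$ over $\mathcal S$. ∎

### B. Main Result

*Theorem 1:* Assume A1, A2′, and A3. If $\sum_k 1/f(k)<\infty$, and in particular if $f(k)\ge k^{1+c}$ for some $c>0$, then almost surely $\tilde{\boldsymbol s}_k\in\mathcal S^*$ for all sufficiently large $k$.

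*Proof:* By Lemma 2.1, $\sum_k\varepsilon(f(k))<\infty$. By the Borel–Cantelli lemma, almost surely all late iterations are correct. By P1) the cost is then eventually nonincreasing, and since $\mathcal S$ is finite, it is eventually constant. From that point on, every exchange is neutral.

Divide the iterations into consecutive blocks of length $2N$. By P2), the probability that $m$ given successive blocks all contain a neutral exchange is at most $(1-p_0^{2N})^m$, which tends to zero. So almost surely infinitely many blocks contain no neutral exchange. A late block of this kind is correct and contains no exchange at all. By Lemma 2.2, the eventual cost is the minimum. ∎

This proves [2, Theorem 1]. The rate follows by applying Lemma 2.2 to a fixed number of blocks.

*Theorem 2:* Assume A1 and A3, and put $H=2N|\mathcal S|$ and $\rho=1-p_0^H$. For every $f$ and every $k$,

$$
P[\tilde{\boldsymbol s}_k\notin\mathcal S^*]\le\rho^{\lfloor k/(2H)\rfloor}+\frac{H}{1-\rho}\,\sup_{m\ge k/2}\varepsilon(f(m)). \tag{2}
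$$

If A2′ also holds and $f(k)\ge k^{1+c}$ with $c>0$, then $P[\tilde{\boldsymbol s}_k\notin\mathcal S^*]=O(k^{-1-c})$.

*Proof:* Suppose that iterations $k,\dots,k+H-1$ are correct. By P1), $\tilde{\boldsymbol s}_{k+H}$ is optimal if $\tilde{\boldsymbol s}_k$ is. It is also optimal if these iterations contain no neutral exchange. In that case every exchange lowers the cost, so there are fewer than $|\mathcal S|$ exchanges. One of the $|\mathcal S|$ blocks of length $2N$ then has none, and Lemma 2.2 and P1) apply.

Writing $u_k=P[\tilde{\boldsymbol s}_k\notin\mathcal S^*]$, we conclude from P2) that

$$
u_{k+H}\le\rho\,u_k+\sum_{m=k}^{k+H-1}\varepsilon(f(m)).
$$

Apply this inequality $\lfloor k/(2H)\rfloor$ times, going backward from $u_k$. Only indices $m\ge k/2$ occur, and summing the geometric series gives (2). The last assertion follows from Lemma 2.1. ∎

Under A1, A2′, and A3, the bound (2) also gives convergence in probability whenever $f(k)\to\infty$. It gives the rate $O(1/f(k))$ if, in addition,

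$$
f(k)=O\Big(\inf_{m\ge k/2}f(m)\Big), \tag{3}
$$

because such an $f$ grows at most polynomially.

The rate $O(\ln k/f(k))$ is displayed in [2] without a condition like (3), but some regularity of $f$ is needed for a bound in terms of $f(k)$ alone. The probability $u_k$ does not depend on $f(k)$. So, as long as $u_k$ is positive, the values $f(k)$ can be chosen successively so large that the bound fails.

## III. Convergence for Regenerative Systems

Dai [3] showed that two time averages of bounded functions of regenerative processes, with distinct almost sure limits, are misordered with exponentially small probability. The cycle times must be nondegenerate and have finite moment generating functions near the origin. In [2, Section III], this is applied to the marginal estimates of two distinct users. A union bound then gives

$$
\varepsilon(t)=O(e^{-\alpha t})\qquad\text{for some }\alpha>0. \tag{4}
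$$

We do not reprove Dai's estimate, and take (4) as the hypothesis of this section.

*Theorem 3:* Assume A1, A3, and (4).

a) If $f(k)\ge c\ln k$ for all large $k$, where $c>1/\alpha$, then almost surely $\tilde{\boldsymbol s}_k\in\mathcal S^*$ for all sufficiently large $k$.

b) If $f(k)\to\infty$, $f(k)=O(k)$, and (3) holds, then $P[\tilde{\boldsymbol s}_k\notin\mathcal S^*]=O(e^{-\beta f(k)})$ for some $\beta>0$.

*Proof:* The proof of Theorem 1 uses A2′ and the growth of $f$ only to obtain $\sum_k\varepsilon(f(k))<\infty$. In case a) this holds because $\varepsilon(f(k))=O(k^{-c\alpha})$.

In case b) there is a constant $K$ such that $k\ge f(k)/K$ and $\inf_{m\ge k/2}f(m)\ge f(k)/K$ for large $k$. Both terms of (2) are then exponentially small in $f(k)$. ∎

In particular, under the assumptions of Theorem 3, the choice $f(k)=k$ makes the probability of a nonoptimal allocation decay exponentially in $k$.
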